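# The Minimax Rate of Linear Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear autoencoder (LAE) on $n$ items has $n^2$ weights and is fitted to the histories of $m$ users. We determine how fast it can be learned when each interaction is kept with probability $p$ and the others are predicted in squared error. The only assumption is that a history contains at most $s$ items. For $n\le m\le e^{cn}$ and $p(s-1)\ne1$, the minimax excess risk has order $(n/m)^\alpha$, with an explicit exponent $\alpha=\alpha(s,p)$ and no logarithmic gap. The closed-form denoising LAE attains this rate without tuning. The exponent has a phase transition: it equals one exactly when $p(s-1)\le1$, and it is asymptotic to $1.508\ldots\sqrt{(1-p)/(ps)}$ for long histories. We also give a generalization bound that holds for all LAEs simultaneously and is computed from the training data alone. It is optimal up to one logarithm whenever $\alpha<1/2$. Finally, a rescaling of the scores that preserves every ranking restores the rate $n/m$, and lets LAEs compete with embedding models that have arbitrary encoders.

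## 1 Introduction

Linear autoencoders such as EASE [1] and EDLAE [2] are widely used recommenders, and simple models of this kind are often competitive with neural ones [3]. They have one weight for every pair of items, and many items appear in only a few histories. How many users are needed to learn such a model?

Guo, Jin, Li and Zhou [4] gave this question a statistical formulation. They evaluate an LAE by a *relaxed mean squared error* on randomly held-out interactions, and prove a PAC-Bayes bound for it. As they note, their LAE bound takes the population second-moment matrix as input, and its convergence is not guaranteed. Their work leaves open whether a convergent bound can be computed from data, and what its best rate would be.

The usual rates for a parametric squared-loss problem are $1/m$ for the excess risk and $1/\sqrt m$ for the generalization gap. We show that, in general, neither holds uniformly for LAEs. Three difficulties have to be addressed.

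**Unbounded Weights**: Although the data are binary, the optimal weights can be polynomially large in $m$. A norm constraint therefore changes the problem.

**Rare Items**: Item frequencies can be arbitrarily small. No uniform eigenvalue bound or moment equivalence is available.

**Oracle Quantities**: The tails of the loss depend on the unknown distribution. A usable bound has to control them from the sample.

Our contributions are as follows.

- (Section 3) We find the minimax excess risk of LAEs, with or without the zero-diagonal constraint (Theorem 3.1). The main step shows that the hold-out mask forces a power-law tail bound on the optimal weights (Theorem 3.4). The same rate governs dropout linear regression on sparse binary features (Corollary 3.6).
- (Section 4) We prove a convergent, oracle-free generalization bound for all weight matrices, and hence for all posteriors (Theorem 4.1).
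- (Section 5) We show that rescaling each user's scores removes the slow rate. We then compare LAEs with all models that combine a linear decoder with an arbitrary encoder (Theorem 5.1).

Appendix A contains the proofs, Appendix B the related works, and Appendix C the conclusions and limitations.

## 2 Preliminaries

**Notation**: A history $h\in\{0,1\}^n$ is identified with its set of items. The columns of $H\in\{0,1\}^{n\times m}$ are independent histories $h^1,\dots,h^m$ drawn from $\mathcal M$. Write $\Sigma=\mathbb E[hh^T]$, and let $D_j=P(j\in h)$ be the frequency of item $j$. The columns of a matrix $W$ are $w_1,\dots,w_n$, and $\|\cdot\|$ is the Euclidean norm. Positive constants $c,C$ depend only on $s$ and $p$ unless stated otherwise.

**Assumption 2.1.** For an integer $s\ge2$, we have $|h|\le s$ almost surely.

Every distribution below satisfies this assumption and is otherwise arbitrary.

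**Hold-out and the Relaxed MSE [4]**: The input $x$ keeps each item of $h$ independently with probability $p\in(0,1)$. The target is $y=h-x$. Put $\kappa=(1-p)/p$. Separating the mean and variance over the mask gives

$$L(W,h):=\mathbb E\big[\|y-Wx\|^2\mid h\big]=p^2\Big\|\sum_{j\in h}(w_j-\kappa e_j)\Big\|^2+p^2\kappa\sum_{j\in h}\|w_j+e_j\|^2.\tag{1}$$

Define $R^{\rm true}(W)=\mathbb E\,L(W,h)$ and $R^{\rm emp}(W)=\frac1m\sum_uL(W,h^u)$. The true risk is that of [4]. Our empirical risk averages over the mask, whereas theirs uses one draw of it. For a general predictor $f$, put $R^{\rm true}(f)=\mathbb E\|y-f(x)\|^2$.

The class $\mathcal W$ is either $\mathbb R^{n\times n}$ or its subspace of zero-diagonal matrices. All results hold for both choices. Let $R^*=\min_{W\in\mathcal W}R^{\rm true}(W)$.

**The Denoising LAE [2]**: For $\gamma\ge0$, let

$$\widehat W_\gamma=\arg\min_{W\in\mathcal W}\ \sum_uL(W,h^u)+p^2\gamma\|W\|_F^2,\qquad \widehat W=\widehat W_0.\tag{2}$$

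Here and in population problems, columns of items that never occur are set to zero. This makes the minimizer unique.

On the observed items, put $B=HH^T+\kappa\,(I\odot HH^T)+\gamma I$. The zero-diagonal solution is $\kappa\big(I-(I\odot B^{-1})^{-1}B^{-1}\big)$, which is a positive multiple of the full-rank EDLAE solution.

## 3 Minimax Rate for LAEs

### 3.1 The Exponent and the Rate

Define

$$\alpha=\alpha(s,p)=\inf_{\substack{a,b\in\{1,2,\dots\},\ a+b\le s\\ z>0}}\ \frac1z\operatorname{arcosh}\left(\frac{a(a+\kappa)e^{-z}+b(b+\kappa)e^{z}}{2ab}\right).\tag{3}$$

**Theorem 3.1.** *Let $\varepsilon=\min\{1,n/m\}$.*

*(a) If $p(s-1)\ne1$, then for all $n$, $m$ and $\mathcal M$,*

$$\mathbb E\,R^{\rm true}(\widehat W)-R^*\le C\varepsilon^\alpha.$$

*If $p(s-1)=1$, this holds with any fixed exponent in $(0,1)$ in place of $\alpha$, and $C$ also depends on that exponent.*

*(b) Suppose $n\ge C\ln(2m)$. For every possibly randomized algorithm that maps $H$ to a matrix $\widetilde W\in\mathcal W$, there is a distribution $\mathcal M$ such that*

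$$P\big(R^{\rm true}(\widetilde W)-R^*\ge c\,\varepsilon^\alpha\big)\ge0.45.$$

*For fixed $p$, the constants $C$ and $1/c$ grow at most polynomially in $s$.*

The excess risk is nonnegative, so (b) also gives a lower bound in expectation. The next proposition describes the exponent.

**Proposition 3.2.**

*(a) We have $0<\alpha\le1$, and $\alpha<1$ if and only if $p(s-1)>1$.*

*(b) We have $\alpha<1/2$ if $p\ge1/2$ and $s\ge9$, or if $p\ge4/5$ and $s\ge4$. Also, $\alpha(100,1/2)<0.151$.*

*(c) For fixed $p$ and $s\to\infty$, we have $\alpha\sim\nu^{-1}\sqrt{\kappa/s}$, where $\nu=\max_{v>0}v/\cosh v=0.6627\ldots$*

The experiments of [4] use $p=1/2$. With this value and histories of at most 100 items, halving $(n/m)^\alpha$ takes about a hundred times as many users.

Theorem 3.1 also limits generalization bounds. Since $\mathbb E\,R^{\rm emp}(\widehat W)\le R^*$, the expected generalization gap of $\widehat W$ is at least its expected excess risk. Taking $n$ of order $\ln m$ rules out every distribution-free bound of the form $\operatorname{poly}(n)\,m^{-\beta}$ with $\beta>\alpha$.

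### 3.2 Tails of the Optimal Weights

The exponent comes from an inequality about a single history. For $r\ge2$, define

$$k(r)=\max_{u\in\mathbb R^s\setminus\{0\}}\frac{-\big(\sum_iu_i\big)\big(\sum_i|u_i|^{r-2}u_i\big)}{\sum_i|u_i|^r},\qquad q=\inf\{r\ge2:k(r)\ge\kappa\},\tag{4}$$

with $\inf\emptyset=\infty$. The number $k(r)$ measures cancellation among the items of a history. The variance term in (1) dominates this cancellation for $r<q$.

**Lemma 3.3.**

*(a) We have $q>2$ and $\alpha=1-2/q$. Moreover, $q<\infty$ if and only if $p(s-1)>1$.*

*(b) If $q<\infty$, then $k(q)=\kappa$. There are positive integers $a,b$ with $a+b\le s$ and a number $t>1$ such that $bt<a<bt^{q-1}$ and*

$$a(a+\kappa-bt)+bt^q(b+\kappa-a/t)=0.\tag{5}$$

*(c) For $r\ge2$ and any family of at most $s$ Euclidean vectors,*

$$\Big\langle\sum_iu_i,\ \sum_i\|u_i\|^{r-2}u_i\Big\rangle\ge-k(r)\sum_i\|u_i\|^r.$$

Averaging (c) over histories controls the minimizer under any distribution, including an empirical one.

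**Theorem 3.4.** *Let $p(s-1)\ne1$, and let $W$ minimize $R^{\rm true}$ over $\mathcal W$. For all numbers $0\le\lambda_j\le D_j$,*

$$\sum_j\lambda_j\big(1+\|w_j\|^2\big)\le C\Big(\sum_j\lambda_j\Big)^{\alpha}.\tag{6}$$

*If $p(s-1)=1$, this holds with any fixed exponent in $(0,1)$, and $C$ also depends on that exponent.*

In particular, when $q<\infty$, the items with $\|w_j\|>T$ have total frequency at most $CT^{-q}$, however large the catalogue is. We apply (6) with $\lambda_j$ built from the following leverage scores.

**Lemma 3.5.** *Fix histories $h^0,\dots,h^m$. Let $W$ solve (2) on all of them, and let $W^u$ solve it without $h^u$. There are numbers $\ell_u\in[0,1]$ such that*

$$\sum_u\ell_u\le\min\Big\{n,\frac{(m+1)s}{p\gamma}\Big\},\qquad(1-\ell_u)^2L(W^u,h^u)\le L(W,h^u),\tag{7}$$

*where $1/0=\infty$. If $\gamma=0$, then also $L(W^u,h^u)\le C\sum_{j\in h^u}(1+\|w_j\|^2)$.*

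The lower bound uses the equality case (5). We arrange items in levels whose frequencies fall by the factor $t^{-q}$. Equation (5) makes the optimal weights alternate in sign and grow by the factor $t$. At frequency $n/m$, their squares have order $(m/n)^{2/q}$. We attach order $n$ items of frequency about $1/m$ to this level. The sample misses most of them, at a cost of order $(n/m)^{1-2/q}$.

### 3.3 Multivariate Linear Regression with Dropout

The result extends to targets that are not held-out items.

**Corollary 3.6.** *Let the observations be pairs $(h,v)$ with $h\in\{0,1\}^n$, $|h|\le s$, $v\in\mathbb R^d$ and $\|v\|\le1$. Use the loss $\mathbb E[\|v-Wx\|^2\mid h,v]$, with an independent mask, and the class $\mathbb R^{d\times n}$. Then Theorem 3.1 holds with the same exponent for every $d\ge1$, with constants independent of $d$.*

## 4 Oracle-free Generalization Bound for LAEs

Fix $\delta\in(0,1)$ and put $\Lambda=\ln(4n/\delta)$. Let $N_j$ be the number of training histories that contain $j$. Define

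$$\widehat\theta(h)=\max_{j\in h}\sqrt{\frac{\Lambda}{N_j+\Lambda}},\qquad \widehat Q_j=\frac1m\Big(\Lambda+\sum_{u:\,j\in h^u}\widehat\theta(h^u)\Big),$$

with $\widehat\theta(\emptyset)=0$. Each user is thus weighted according to the rarest item in their history.

**Theorem 4.1.** *(a) With probability at least $1-\delta$, every $W\in\mathbb R^{n\times n}$ satisfies*

$$\big|R^{\rm true}(W)-R^{\rm emp}(W)\big|\le\Gamma(W):=10s\sum_j\widehat Q_j\big(1-p+p\|w_j\|^2\big).\tag{8}$$

*(b) If $\alpha<1/2$, then $\Gamma(\widehat W)\le C\Lambda(n/m)^\alpha$ on every sample.*

Computing $\Gamma$ requires two passes over the interactions and the column norms of $W$. The bound covers every training method, including low-rank ones, and $W$ may be trained on $H$ itself. On the same event, every posterior $\rho$ with finite second moments satisfies

$$\mathbb E_{W\sim\rho}R^{\rm true}(W)\le\mathbb E_{W\sim\rho}\big[R^{\rm emp}(W)+\Gamma(W)\big].$$

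This has the form of a PAC-Bayes bound, but contains no prior, KL term or population quantity.

The rate in (b) is optimal up to $\Lambda$ when $C\ln(2m)\le n\le m$. Suppose any procedure returns a matrix in $\mathcal W$ and an upper bound $U$ on its risk, valid with probability $1-\delta$ under every distribution. By Theorem 3.1(b), some distribution gives $U-R^*\ge c(n/m)^\alpha$ with probability at least $0.45-\delta$. For $U=R^{\rm emp}(\widehat W)+\Gamma(\widehat W)$, Theorems 3.1(a) and 4.1 and Markov's inequality give $U-R^*\le C\Lambda(n/m)^\alpha$ with probability at least $0.99-\delta$.

## 5 Rescaled Scores and Embedding Models

A recommender uses only the order of each user's scores. Define

$$\widehat f_\gamma(x)=\frac{\widehat W_\gamma x}{\max\{1,\ \|\widehat W_\gamma x\|/\sqrt s\}}.$$

This predictor has the same rankings as $\widehat W_\gamma$, and hence the same Recall@K and NDCG@K. Let $D_{[d]}$ be the sum of the $d$ largest item frequencies.

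**Theorem 5.1.**

*(a) We have $\mathbb E\,R^{\rm true}(\widehat f_0)\le R^*+8sn/(m+1)$.*

*(b) Let $1\le d\le n$ and $\gamma=\frac{s}{1-p}\sqrt{8(m+1)/(pd)}$. For every $V\in\mathbb R^{n\times d}$ and every function $\varphi:\{0,1\}^n\to\mathbb R^d$,*

$$\mathbb E\,R^{\rm true}(\widehat f_\gamma)\le R^{\rm true}(V\varphi)+\kappa D_{[d]}+6(1-p)s\sqrt{\frac d{pm}}.$$

Part (a) adapts the truncation argument of [5]. Combined with Theorem 3.1, it shows that two predictors with identical rankings can have worst-case excess risks of order $(n/m)^\alpha$ and at most $n/m$. The relaxed MSE should therefore be applied to rescaled scores when it serves as a proxy for ranking quality.

Part (b) gives one reason why LAEs can rival deep models. The encoder $\varphi$ may have any depth and may be chosen with knowledge of $\mathcal M$. Its advantage in squared error is still small when $m\gg d$ and no $d$ items carry a large share of the interactions. The bound does not depend on $n$.

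## Appendix A: Proofs

Put $A_h=hh^T+\kappa\operatorname{diag}(h)$ and $A=\mathbb EA_h$. Then $\mathbb E[xx^T\mid h]=p^2A_h$ and $A\succeq\kappa\operatorname{diag}(D)$. Expanding (1) gives

$$L(W,h)=(1-p)|h|-2p^2\kappa\sum_{j\in h}\langle w_j,h-e_j\rangle+p^2\operatorname{tr}(WA_hW^T).\tag{9}$$

In particular, $L(W,e_j)=1-p+p\|w_j\|^2$. Applying Cauchy–Schwarz in (1), we get

$$L(W,h)\le s\,G(W,h),\qquad G(W,h):=\sum_{j\in h}(1+\|w_j\|^2).\tag{10}$$

For $\lambda_j\ge0$, a matrix $W\in\mathcal W$ minimizes $R^{\rm true}(W)+p^2\sum_j\lambda_j\|w_j\|^2$ if and only if, for every $\Psi\in\mathcal W$ with columns $\psi_j$,

$$\mathbb E\Big[\Big\langle\sum_{j\in h}w_j,\sum_{j\in h}\psi_j\Big\rangle+\kappa\sum_{j\in h}\langle w_j,\psi_j\rangle\Big]+\sum_j\lambda_j\langle w_j,\psi_j\rangle=\kappa\,\mathbb E\sum_{j\in h}\langle h-e_j,\psi_j\rangle.\tag{11}$$

### Proof of Lemma 3.3

*Step 1: maximizers take two nonzero values.* Suppose $k(r)>0$. Then $r>2$, because $k(2)=0$. Write $S=\sum u_i$ and $T=\sum|u_i|^{r-2}u_i$. A maximizer $u$ in (4) is a global minimizer of

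$$F(u)=ST+k(r)\sum_i|u_i|^r,$$

with $F(u)=0$. Changing its sign if necessary, assume $S<0<T$.

Suppose its negative entries are not all equal, and replace them by their average. This preserves $S$, increases $T$ and decreases $\sum|u_i|^r$. Hence $F$ strictly decreases, a contradiction.

Suppose two positive entries differ. Write their $(r-1)$th powers as $v(1+\xi)$ and $v(1-\xi)$, with $\xi\in(0,1)$. Put $\beta=1/(r-1)\in(0,1)$. Varying $\xi$ preserves $T$, and for some $c_1,c_2>0$ independent of $\xi$,

$$\frac{dF}{d\xi}=c_1\big[(1+\xi)^\beta-(1-\xi)^\beta\big]-c_2\big[(1-\xi)^{\beta-1}-(1+\xi)^{\beta-1}\big].$$

Both brackets are positive. With $\xi=\tanh z$, the ratio of the second to the first is $\cosh z\,\sinh((1-\beta)z)/\sinh(\beta z)$. Since $z\coth z$ increases from one, the logarithmic derivative of this ratio is

$$\tanh z+(1-\beta)\coth((1-\beta)z)-\beta\coth(\beta z)\ \ge\ \tanh z+\frac1z-\coth z=\frac1z-\frac2{\sinh2z}>0.$$

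Thus $dF/d\xi$ is negative to the right of any of its zeros. There is no local minimum in $(0,1)$, again a contradiction.

After scaling, $u$ therefore has $a\ge1$ entries equal to $-1$, has $b\ge1$ entries equal to some $t>0$, and is zero elsewhere. The inequalities $S<0<T$ read $bt<a<bt^{r-1}$, so $t>1$.

*Step 2: identification of the exponent.* For a vector with $a$ entries $-1$ and $b$ entries $t=e^{2z/r}$, where $z>0$,

$$ST+\kappa\sum_i|u_i|^r=a(a+\kappa)+b(b+\kappa)e^{2z}-2ab\,e^z\cosh\big((1-2/r)z\big).\tag{12}$$

Let $\phi(a,b,z)$ be the expression minimized in (3). By Step 1 and (12), $k(r)\ge\kappa$ holds if and only if $\phi(a,b,z)\le1-2/r$ for some admissible triple. Also $\alpha\le1$, since $\phi\to1$ as $z\to\infty$. It follows that $\alpha=1-2/q$.

The function $k$ is continuous, being the maximum of a jointly continuous function over the unit sphere. As $k(2)=0$, we have $q>2$, and $k(q)=\kappa$ if $q<\infty$. At the maximizer for $r=q$, expression (12) vanishes. This is (5), and it proves (b).

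*Step 3: the threshold.* The condition $p(s-1)>1$ means $\kappa<s-2$. For $u=(1,-v,\dots,-v)$ with $0<v<1$, the ratio in (4) tends to $(s-1)v-1$ as $r\to\infty$. Taking $v$ close to one shows that $q<\infty$ when $\kappa<s-2$.

Conversely, Young's inequality gives

$$-u_i|u_j|^{r-2}u_j\le\tfrac1r|u_i|^r+\big(1-\tfrac1r\big)|u_j|^r,$$

with equality only if $u_i=-u_j$. Summing over $i\ne j$ gives $k(r)\le s-2$. The inequality is strict for $s\ge3$, since a nonzero vector cannot then have $u_i=-u_j$ for all $i\neq j$. As $\kappa>0$, we conclude that $q=\infty$ whenever $\kappa\ge s-2$.

*Step 4: vectors.* Let $g$ be a standard Gaussian vector. Splitting $v$ into components parallel and orthogonal to $u$ gives

$$\mathbb E\big[\langle g,v\rangle\,|\langle g,u\rangle|^{r-2}\langle g,u\rangle\big]=\mathbb E|g_1|^r\,\|u\|^{r-2}\langle v,u\rangle.$$

Apply (4) to the numbers $\langle g,u_i\rangle$, padded with zeros, and take expectations. This proves (c). ∎

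### Proof of Proposition 3.2

Part (a) follows from Lemma 3.3(a).

At $r=4$, one entry $3$ and eight entries $-1$ give the ratio $95/89>1$ in (4). The vector $(2,-1,-1,-1)$ gives $5/19>1/4$. By continuity of $k$, we get $q<4$ in both cases of (b).

The definition of $\phi=\phi(a,b,z)$ can be rewritten as

$$\cosh(\phi z)=\cosh\Big(z-\ln\frac ab\Big)+\frac\kappa{a+b}\Big[\cosh z+\cosh\Big(z-\ln\frac ab\Big)\Big].$$

Consequently,

$$\sinh(\phi z/2)\ge\sqrt{\kappa/s}\,\cosh(z/2),\tag{13}$$

with equality when $a+b=s$ and $z=\ln(a/b)>0$. The equality case gives

$$\alpha\le\sqrt{\kappa/s}\ \frac{\cosh v}{v},\qquad v=\tfrac12\ln(a/b).$$

The choice $(a,b)=(92,8)$ completes (b). As $s\to\infty$, these values of $v$ approximate every positive number. Hence $\limsup\alpha\sqrt{s/\kappa}\le1/\nu$, and in particular $\alpha\to0$.

For large $s$, the infimum in (3) is attained, by Lemma 3.3(b). Then (13) and $\sinh\xi\le\xi\cosh\xi$ give

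$$\sqrt{\kappa/s}\le\alpha\sup_{v>0}\frac{v\cosh(\alpha v)}{\cosh v}.$$

The supremum tends to $\nu$ as $\alpha\to0$, which proves (c). ∎

### Proof of Theorem 3.4

Put $\eta=\sum_j\lambda_j$. Since $\eta\le\sum_jD_j\le s$, we have $\eta\le s^{1-\alpha}\eta^\alpha$. It remains to bound $\|W\|_\lambda^2:=\sum_j\lambda_j\|w_j\|^2$.

*Case $p(s-1)>1$.* Let $W'$ minimize $R^{\rm true}(\cdot)+p^2\|\cdot\|_\lambda^2$ over $\mathcal W$, and put $M_r=\sum_jD_j\|w'_j\|^r$. In (11), take $\psi_j=\|w'_j\|^{r-2}w'_j$. This is allowed because rescaling columns preserves a zero diagonal. Lemma 3.3(c) gives, for every $r\ge2$,

$$(\kappa-k(r))M_r+\sum_j\lambda_j\|w'_j\|^r\le\kappa\sqrt s\,M_{r-1}.\tag{14}$$

First take $r=\max\{2,q-1\}<q$, and put $K=\kappa\sqrt s/(\kappa-k(r))$. By (14) and Hölder's inequality,

$$M_r\le KM_{r-1}\le Ks^{1/r}M_r^{1-1/r}.$$

Thus $M_r\le sK^r$. Since $q-1\le r$, Hölder's inequality also gives $M_{q-1}\le sK^{q-1}$.

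Next take $r=q$ in (14). The first term vanishes, leaving $\sum_j\lambda_j\|w'_j\|^q\le\kappa s^{3/2}K^{q-1}$. Therefore

$$\|W'\|_\lambda^2\le\eta^{1-2/q}\big(\kappa s^{3/2}K^{q-1}\big)^{2/q}.\tag{15}$$

To pass from $W'$ to $W$, put $\Delta=W-W'$. Subtract their optimality conditions, both with $\Psi=\Delta$. Since $A\succeq\kappa\operatorname{diag}(D)\succeq\kappa\operatorname{diag}(\lambda)$,

$$\kappa\|\Delta\|_\lambda^2\le\operatorname{tr}(\Delta A\Delta^T)=\sum_j\lambda_j\langle w'_j,w_j-w'_j\rangle\le\|W'\|_\lambda\|\Delta\|_\lambda.$$

Hence $\|W\|_\lambda\le(1+1/\kappa)\|W'\|_\lambda$, and (15) proves (6).

*Case $p(s-1)=1$.* Here $k(r)<\kappa$ for every finite $r$. The same proof works with any number in $(2,\infty)$ in place of $q$, because the first term of (14) is nonnegative.

*Case $p(s-1)<1$.* Assume $W\ne0$ and let $w_j$ be a column of largest norm, so that $D_j>0$. Use (11) without the penalty, with $\psi_j=w_j$ and all other columns zero. This gives

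$$D_j\big(1+\kappa-(s-1)\big)\|w_j\|^2\le\kappa\sqrt s\,D_j\|w_j\|.$$

Every column therefore has norm at most $\kappa\sqrt s/(\kappa+2-s)$. This proves (6) with $\alpha=1$. ∎

### Proof of Lemma 3.5

Write $A_u=A_{h^u}$ and $B=\sum_uA_u+\gamma I$. Let $\ell_u$ be the least nonnegative number with $A_u\preceq\ell_uB$. Then $\ell_u\le1$ and $\ell_u\le\operatorname{tr}(B^+A_u)$, where $B^+$ is the pseudoinverse. These traces sum to at most $n$. They also sum to at most $\gamma^{-1}\sum_u\operatorname{tr}A_u\le(m+1)s/(p\gamma)$.

Fix $u$, put $\Delta=W^u-W$, and let $\mathbb E_u$ average over the mask of $h^u$. Subtracting the two optimality conditions gives, for $\Psi\in\mathcal W$,

$$p^2\operatorname{tr}(\Delta B\Psi^T)=\mathbb E_u\langle W^ux-y,\Psi x\rangle.\tag{16}$$

Equivalently,

$$p^2\operatorname{tr}\big(\Delta(B-A_u)\Psi^T\big)=\mathbb E_u\langle Wx-y,\Psi x\rangle.\tag{17}$$

Let $e^2=\mathbb E_u\|\Delta x\|^2=p^2\operatorname{tr}(\Delta A_u\Delta^T)$, with $e\geq0$. Taking $\Psi=\Delta$ in (16) yields $e^2\le\ell_u\,e\sqrt{L(W^u,h^u)}$. By the triangle inequality,

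$$\sqrt{L(W,h^u)}\ge\sqrt{L(W^u,h^u)}-e\ge(1-\ell_u)\sqrt{L(W^u,h^u)}.$$

This proves (7).

Now let $\gamma=0$, and let $\mathcal I$ be the set of items in the other histories. The matrix $B-A_u$ is supported on $\mathcal I\times\mathcal I$ and dominates $\kappa I$ there. Let $\Psi$ be $\Delta$ with its columns outside $\mathcal I$ set to zero. Since $A_u\preceq(s+\kappa)I$, equation (17) gives

$$p^2\kappa\|\Psi\|_F^2\le\sqrt{L(W,h^u)}\;p\sqrt{s+\kappa}\,\|\Psi\|_F.$$

Column $j$ of $W^u$ equals $w_j+\psi_j$ if $j\in\mathcal I$, and is zero otherwise. Using (10) twice,

$$L(W^u,h^u)\le2s\big(G(W,h^u)+\|\Psi\|_F^2\big)\le2s\Big(1+\frac{s(s+\kappa)}{p^2\kappa^2}\Big)G(W,h^u).\qquad∎$$

### Proof of Theorem 3.1

**(a)** Draw $m+1$ independent histories and apply Lemma 3.5 with $\gamma=0$. Then

$$L(W^u,h^u)\le L(W,h^u)+2\ell_uL(W^u,h^u)\le L(W,h^u)+C\ell_uG(W,h^u).$$

Average over $u$. By exchangeability, the left side has expectation $\mathbb E\,R^{\rm true}(\widehat W)$. The first term on the right becomes the minimum empirical risk, whose expectation is at most $R^*$. The last term becomes

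$$C\sum_j\lambda_j(1+\|w_j\|^2),\qquad\lambda_j=\frac1{m+1}\sum_{u:\,j\in h^u}\ell_u.$$

Each $\lambda_j$ is at most the empirical frequency of $j$, and $\sum_j\lambda_j\le s\varepsilon$. Theorem 3.4, applied to the empirical distribution of the $m+1$ histories, completes the proof.

**(b)** First suppose $q<\infty$, and take $a,b,t$ from Lemma 3.3(b).

*Step 1: the distributions.* Put

$$\zeta=t^{-q},\qquad\sigma=\frac{a+\kappa-bt}{a+\kappa-pa}>0,\qquad c_0=\Big(1+\frac1{1-\zeta}+2\sigma\Big)^{-1},\qquad N=\lfloor n/4\rfloor.$$

Let $J\ge0$ be the least integer for which $\eta:=\sigma c_0\zeta^J/N\le1/(40m)$. Since $\sigma c_0\le1$,

$$\zeta^J\ge\frac\zeta{40}\min\{1,N/m\},\qquad J\le1+\frac{\ln(40m)}{\ln(1/\zeta)}.\tag{18}$$

Use a root item $o$, disjoint levels $V_0,\dots,V_J$ of $a$ items each, and $N$ pairs of leaf items $i^+,i^-$. These fit in the catalogue when $n\ge C\ln(2m)$. For $\omega\in\{+,-\}^N$, define $\mathcal M_\omega$ as follows.

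| History | Probability |
|---|---|
| $\{o\}\cup V_0$ | $c_0$ |
| $V_l$ together with a uniform $b$-subset of $V_{l+1}$ | $c_0\zeta^l$ for each $0\le l<J$ |
| $V_J\cup\{i^{\omega_i}\}$ | $\eta$ for each $i\le N$ |
| $\{i^{-\omega_i}\}$ | $\eta$ for each $i\le N$ |

The probabilities sum to at most one, and the empty history receives the remainder. Every history has at most $s$ items.

*Step 2: the optimal row.* The risk and the constraint both separate over the rows of $W$. By (11), a vector $v$ is optimal as row $o$ if

$$\mathbb E\Big[h_j\Big(\sum_{i\in h}v_i+\kappa v_j-\kappa(h_o-\mathbf 1_{j=o})\Big)\Big]=0\tag{19}$$

for every unconstrained coordinate $j$. Let $\iota=0$ for the zero-diagonal class and $\iota=1$ otherwise. Define

$$\xi_0=\frac\kappa{2(a+\kappa)-\iota pa-bt}\ge\frac\kappa{2(s+\kappa)},\qquad\xi_l=(-t)^l\xi_0,\qquad g=-pa\xi_J.$$

Set $v_o=-\iota pa\xi_0$, and set $v_j=\xi_l$ for $j\in V_l$. Give $i^{\omega_i}$ the weight $g$ and $i^{-\omega_i}$ the weight zero.

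Equation (19) holds at the leaves, and at the root when it is unconstrained, because $p(1+\kappa)=1$.

Consider $j\in V_l$. For $l<J$, the histories joining $V_l$ to the next level contribute

$$c_0\zeta^l(a+\kappa-bt)\xi_l\tag{20}$$

to (19). For $l=J$, the histories containing leaves contribute $N\eta(a+\kappa-pa)\xi_J$. By the choice of $\sigma$, this also equals (20).

If $l\ge1$, the histories from the preceding level contribute

$$c_0\zeta^{l-1}\frac ba\Big(b+\kappa-\frac at\Big)\xi_l,$$

which cancels (20) by (5). If $l=0$, the root history contributes $c_0[(a+\kappa-\iota pa)\xi_0-\kappa]$, which cancels (20) by the choice of $\xi_0$. Thus $v$ is optimal.

*Step 3: the unobserved pairs.* Let $W^*$ be the optimum under $\mathcal M_\omega$. Each leaf has frequency $\eta$. Hence, for any $\widetilde W\in\mathcal W$,

$$R^{\rm true}(\widetilde W)-R^*=p^2\operatorname{tr}\big((\widetilde W-W^*)A(\widetilde W-W^*)^T\big)\ge p^2\kappa\eta\sum_{j\text{ leaf}}(\widetilde W_{oj}-v_j)^2.\tag{21}$$

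Draw $\omega$ uniformly. Call a pair *seen* if either of its leaves occurs in the sample. The expected number of seen pairs is at most $2N\eta m\le N/20$. With probability at least $0.9$, at least $N/2$ pairs are unseen.

The likelihood of the sample does not depend on the signs of unseen pairs. Conditionally on the sample and the algorithm's randomness, these signs are therefore independent and uniform.

The optimal weights of a pair are $(g,0)$ or $(0,g)$. Any estimate has squared distance at least $g^2/2$ from one of these points. With conditional probability at least $1/2$, this error occurs on at least half of the unseen pairs. Thus, with probability at least $0.45$, expression (21) is at least

$$\frac{p^2\kappa}8N\eta g^2=\frac{p^4\kappa a^2\xi_0^2\sigma c_0}8\,\zeta^Jt^{2J}=c\,(\zeta^J)^{1-2/q}.$$

By (18), this is at least $c\varepsilon^\alpha$. The probability bound holds on average over $\omega$, so it holds for some fixed $\omega$.

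*Step 4: the case $q=\infty$.* Use the same construction with $a=1$, $J=0$, $c_0=1/2$ and $\eta=1/(40\max\{m,N\})$. Equation (19) now gives

$$\xi_0=\frac\kappa{1+\kappa-\iota p+2N\eta(1+\kappa-p)}\ge\frac\kappa{2(1+\kappa)},\qquad g=-p\xi_0.$$

Step 3 gives the lower bound $cN\eta\ge c\varepsilon$.

**Dependence on $s$.** Fix $p$. By Proposition 3.2(c), $q\le3$ for all large $s$. Then $K=\sqrt s$ in (15), so the constants in (a) are polynomial in $s$.

In (b), we have $t<a/b\le s$ and $t^q>a/b\ge1+1/s$. Hence $s^{-3}\le\zeta\le s/(s+1)$. Also $\kappa/(s+\kappa)\le\sigma\le(s+\kappa)/\kappa$. The constants in (b) are therefore polynomial as well. ∎

### Proof of Corollary 3.6

The quadratic part of the loss is unchanged. In (11), the vector $\kappa(h-e_j)$ becomes $v/p$, so the proof of Theorem 3.4 holds with $1/p$ in place of $\kappa\sqrt s$. Inequality (10) holds with $3s$ in place of $s$ for nonempty histories, and empty histories have $\ell_u=0$. The proof of the upper bound then applies as written.

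For the lower bound, delete the root item. Give the former root history the target $e_1$, and give every other history the target zero. The first row of $W$ then solves the equations of Steps 2 and 4 with $\iota=0$, and with $1/p$ in place of $\kappa$ in the numerator of $\xi_0$. The rest is unchanged. ∎

### Proof of Theorem 4.1

We use the matrix Bernstein inequality [6, Theorem 1.4] in the following form. Let $Z_u$ be independent, centered, symmetric $n\times n$ matrices with $\|Z_u\|_{\rm op}\le b$ and $\|\sum_u\mathbb EZ_u^2\|_{\rm op}\le v$. Then, with probability at least $1-ne^{-\Lambda}$,

$$\lambda_{\max}\Big(\sum_uZ_u\Big)\le\sqrt{2v\Lambda}+\tfrac23b\Lambda.$$

**(a)** Put $\tau=\Lambda/m$ and define

$$\theta_j=\sqrt{\frac\tau{D_j+\tau}},\qquad\theta(h)=\max_{j\in h}\theta_j,\qquad Q_j=\tau+\mathbb E[\theta(h)h_j],\qquad Q=\operatorname{diag}(Q_j),$$

with $\theta(\emptyset)=0$. We have $Q_j\ge\theta_j(D_j+\tau)=\tau/\theta_j$. Hence $h^TQ^{-1}h\le s\theta(h)/\tau$.

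The matrix $X=Q^{-1/2}hh^TQ^{-1/2}$ therefore satisfies $0\preceq X\preceq(s/\tau)I$. Using $hh^T\preceq s\operatorname{diag}(h)$, we also get

$$\mathbb EX^2\preceq\frac s\tau\,Q^{-1/2}\,\mathbb E[\theta(h)hh^T]\,Q^{-1/2}\preceq\frac{s^2}\tau I.$$

Apply Bernstein's inequality to both signs of $X-\mathbb EX$. With probability at least $1-2ne^{-\Lambda}$,

$$\pm\big(\Sigma-HH^T/m\big)\preceq\big(\sqrt2+\tfrac23\big)sQ.\tag{22}$$

It remains to replace $Q$ by its empirical version. For a $[0,1]$-valued variable with mean $\mu$, the scalar Bernstein inequality bounds each one-sided deviation of the sample mean by $\sqrt{2\mu\tau}+2\tau/3\le\mu/2+5\tau/3$, except with probability $e^{-\Lambda}$. Apply the upper tail to each $h_j$ and the lower tail to each $\theta(h)h_j$.

The first bounds give $N_j/m+\tau\le3(D_j+\tau)$, so $\theta(h)\le\sqrt3\,\widehat\theta(h)$. The second then give

$$Q_j\le\frac2m\sum_{u:\,j\in h^u}\theta(h^u)+\frac{13}3\tau\le\frac{13}3\widehat Q_j.$$

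The total failure probability is at most $4ne^{-\Lambda}=\delta$. On the remaining event, (22) yields

$$\pm(\Sigma-HH^T/m)\preceq10s\operatorname{diag}(\widehat Q_j).$$

Apply this matrix inequality to the first term of (1), and its diagonal entries to the second term. We obtain $|R^{\rm true}(W)-R^{\rm emp}(W)|\le10s\sum_j\widehat Q_jL(W,e_j)$, which is (8).

**(b)** Apply Theorem 3.4 to the empirical distribution. Unobserved items have zero columns. Taking $\lambda_j=1/m$ on the observed items gives

$$\frac\Lambda m\sum_j(1+\|\widehat w_j\|^2)\le C\Lambda\big(n/m+(n/m)^\alpha\big).$$

For $n\le m$, this is at most $C\Lambda(n/m)^\alpha$. This is the range in which (b) is asserted and used; for $n>m$, the additional term $C\Lambda n/m$ must be retained.

For $r\in(0,1)$, let $\lambda_j(r)=\frac1m\#\{u:j\in h^u,\ \widehat\theta(h^u)>r\}$. Every user counted here has an item with fewer than $\Lambda/r^2$ occurrences. There are at most $n\Lambda/r^2$ such users, so $\sum_j\lambda_j(r)\le sn\Lambda/(mr^2)$. Theorem 3.4 now gives

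$$\frac1m\sum_u\widehat\theta(h^u)G(\widehat W,h^u)=\int_0^1\sum_j\lambda_j(r)(1+\|\widehat w_j\|^2)\,dr\le\frac C{1-2\alpha}\Big(\frac{sn\Lambda}m\Big)^\alpha.$$

Add the two estimates and use $\Lambda\ge1$. ∎

### Proof of Theorem 5.1

The rescaling is the projection onto the ball of radius $\sqrt s$, which contains $y$. In the setting of Lemma 3.5, let $L_u$ be the mask-averaged loss on $h^u$ of the rescaled version of $W^u$. Then $L_u\le\min\{L(W^u,h^u),4s\}$. By (7),

$$L_u\le L(W,h^u)+8s\ell_u.$$

Average over $u$, and use exchangeability and the optimality of $W$. With $\lambda=\gamma/(m+1)$,

$$\mathbb E\,R^{\rm true}(\widehat f_\gamma)\le\min_{U\in\mathcal W}\big\{R^{\rm true}(U)+p^2\lambda\|U\|_F^2\big\}+8s\min\Big\{\frac n{m+1},\frac s{p\gamma}\Big\}.\tag{23}$$

Taking $\gamma=0$ proves (a).

For (b), let $\Pi$ be the orthogonal projector onto the column space of $V$. Every encoder satisfies $R^{\rm true}(V\varphi)\ge\mathbb E\|(I-\Pi)y\|^2$. Given $h$, the vector $y-\kappa x=h-x/p$ has mean zero and covariance $\kappa\operatorname{diag}(h)$. Therefore

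$$R^{\rm true}(\kappa\Pi)=\mathbb E\|(I-\Pi)y\|^2+\kappa\sum_j\Pi_{jj}D_j\le R^{\rm true}(V\varphi)+\kappa D_{[d]},$$

because $0\le\Pi_{jj}\le1$ and $\operatorname{tr}\Pi\le d$. Also $\|\kappa\Pi\|_F^2\le\kappa^2d$.

The minimum in (23) is at most the value at $\kappa\Pi$ even under the zero-diagonal constraint. To see this, put $B=A+\lambda I$. By (9), row $i$ of the unconstrained minimizer is $\kappa(e_i-B_{ii}B^{-1}e_i)^T$. Its diagonal entry is $\kappa(1-B_{ii}(B^{-1})_{ii})\le0$, whereas $\kappa\Pi_{ii}\ge0$. The segment between these two rows thus contains a row with zero diagonal entry. By convexity, its objective is at most that of row $i$ of $\kappa\Pi$.

It follows that

$$\mathbb E\,R^{\rm true}(\widehat f_\gamma)\le R^{\rm true}(V\varphi)+\kappa D_{[d]}+\frac{(1-p)^2\gamma d}{m+1}+\frac{8s^2}{p\gamma}.$$

Substituting the stated value of $\gamma$ proves (b). ∎

## Appendix B: Related Works

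The closest work is that of Guo et al. [4], whose model and true risk we use. The estimator is due to Steck [2], and Guo et al. [7] extend its closed form to other weightings of the loss. Wortsman et al. [8] compute the limiting risk of zero-diagonal ridge regression when $m/n$ is fixed and the data are linear images of vectors with independent entries. Srisoparp and Ponnoprat [9] study topic recovery from LAE weights under a latent-factor model. To our knowledge, no distribution-free minimax rate for LAEs was known.

For general real covariates, learners that must return a linear predictor have no nontrivial distribution-free guarantee. This follows from Shamir [10], as explained in [5]. Nonlinear corrections attain the parametric rate [5, 11], and constrained least squares can be suboptimal by a dimension factor even on bounded data [12]. Our results identify an intermediate regime, in which linear predictors are learnable but with a smaller exponent. Inequality (7) and its use with truncation follow the leave-one-out arguments of [5, 11]. The last step of our lower bound is Assouad's method.

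It is well known that dropout acts as a ridge penalty. Jain et al. [13] derive fast rates from the resulting strong convexity, which weakens as features become rare. Ayme et al. [14] use the same penalty to bound the bias of zero imputation. Their comparison is close in spirit to the projector calculation in Theorem 5.1(b).

Theorem 3.4 is a discrete analogue of the higher integrability estimates of Meyers [15]. Testing an equation against a power of its solution is classical in elliptic theory. The condition $k(r)\le\kappa$ is a finite-dimensional counterpart of $L^p$-dissipativity [16] and $p$-ellipticity [17]. The Gaussian averaging in Lemma 3.3(c) is the Marcinkiewicz–Zygmund device, and repeating an extremizer across scales resembles Faraco's staircase laminates [18]. What is new here is the solution of the extremal problem (4) and the proof that it determines a minimax rate.

## Appendix C: Conclusions and Discussions

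Under random hold-out, the worst-case difficulty of learning an LAE is determined by the number of users per item and by the exponent $\alpha(s,p)$. The denoising LAE attains the optimal rate. When $\alpha<1/2$, its risk can be certified from the training sample at the same rate, up to a logarithm. The slow rate is caused by large weights on rare items, and rescaling the scores removes it without changing any recommendation.

**Limitations.** Theorem 3.1 is a worst-case statement, and particular distributions can be easier. Its constants match only up to polynomial factors in $s$. At the boundary $p(s-1)=1$, we determine the exponent but not the exact order. The lower bound needs $n\ge C\ln(2m)$, so it does not describe $m\to\infty$ with a fixed catalogue.

The rate in Theorem 4.1(b) requires $n\le m$. The constant in (8) is conservative, and we make no claim that the bound is numerically tight on benchmark data. Theorem 5.1(b) concerns squared error and linear decoders, so it does not cover a softmax output layer. The minimax rates for Recall@K and NDCG@K are not settled here.
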